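# Propellers and Turbines Made of Rigid Bodies: Navier–Stokes Solutions beyond the Limits of Froude and Betz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal efficiency of a device that is confined to a fixed ball in a uniform three-dimensional stream. It consists of finitely many small rigid bodies with no-slip walls, whose number and periodic motions are the control. For large Reynolds number Re we construct devices, and time-periodic weak solutions of the Navier–Stokes equations around them, with propulsive efficiency $1-O(\mathrm{Re}^{-1/4})$ at essentially any given thrust. Others have a turbine power coefficient of order at least $\mathrm{Re}^{1/2}$. Hence neither Froude's ideal efficiency nor the Betz limit is an upper bound for this problem. For steady flows driven by a body force in the ball, we also prove that Froude's bound holds asymptotically if the thrust coefficient is $o(\mathrm{Re}^{-1/2})$, and that this threshold is sharp. Stability of the constructed flows is not addressed.

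*2020 Mathematics Subject Classification.* 35Q30, 76D05, 76D55.

*Key words and phrases.* Propeller efficiency, Betz limit, convection-diffusion problems, moving rigid bodies.

## 1. Introduction

Tonn, Urban and Volkwein [19] study a control problem that arises from the Voith Schneider Propeller: rigid blades are to be steered so that a given power produces as much thrust as possible. They replace the flow by a scalar convection-diffusion equation and name the return to incompressible flow as a further direction. The full problem was treated numerically in [14]. Behind such optimizations lies the question of the optimal value. How efficient can a device of given size be if the number and the motion of its bodies are left free?

The classical answer comes from momentum theory. A propeller with thrust coefficient $C_T$ has efficiency at most $2/(1+\sqrt{1+C_T})$ [9], and a turbine has power coefficient at most $16/27$ [4]. Both limits are derived for an inviscid actuator disc, and moderate excesses are known. A duct acts like a ring vortex and increases the mass flow [5, 21], but it also enlarges the device. Relative to the total device area, the numerical optimization in [3] reaches a power coefficient of $0.70$. Modified momentum models give $0.76$ [7] and $0.78$ [17]; see also [13]. To our knowledge, no theorem on the Navier–Stokes equations establishes these limits or shows that they fail by an arbitrarily large factor.

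We obtain three results for devices confined to a fixed ball in $\mathbb R^3$.

1. There are smooth steady flows, driven by a force in the ball, with efficiency $1-O(\mathrm{Re}^{-1/4})$ at any fixed positive thrust. Others have power coefficient at least $c\,\mathrm{Re}^{1/2}$.
2. Every such steady flow with positive thrust obeys an inequality between thrust and dissipation. It yields Froude's bound, with its exact constant, in the limit $\mathrm{Re}\to\infty$, $C_T\,\mathrm{Re}^{1/2}\to0$. The flows of item 1 show that this range cannot be enlarged.
3. At any Reynolds number, every such steady flow can be approximated, together with its thrust and power, by time-periodic weak solutions around finitely many rigid balls in prescribed motion.

The mechanism in item 1 is the ring vortex of [5, 21], concentrated into a strong dipole that draws a wide stream tube through the device. Sweeping fluid through a control region by a potential flow is also the idea of Coron's return method [6]. To obtain exact viscous solutions we use the maximum principle for axisymmetric vorticity [20]. This leads to a convection-diffusion problem around an obstacle, as in [19]. Item 2 uses level sets of the Bernoulli head, a tool familiar from [15]. Item 3 combines the capacity effect of small bodies [1, 8] with a stroke of variable resistance (compare [2]) and with penalization [10].

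Section 2 sets up the problem. The three results are proved in Sections 3, 4 and 5, and Section 6 applies them to propellers and turbines.

## 2. Problem formulation

### 2.1. Preliminaries and notation

We choose units in which the density, the speed of the stream and the radius of the confining ball equal one. The viscosity is then $\nu=1/\mathrm{Re}$, and the stream is $e=(0,0,1)$. We write $B_R=\{|x|<R\}$, $\|\cdot\|_q$ for the norm of $L^q(\mathbb R^3)$, and $(\cdot,\cdot)$ for the $L^2$ pairing. Let
$$V=\{w\in L^6(\mathbb R^3)^3:\ \nabla w\in L^2,\ \operatorname{div}w=0\},$$
with norm $\|\nabla w\|_2=\|\operatorname{curl}w\|_2$. The smooth solenoidal fields with compact support in an open set $O$ form the space $\mathcal V(O)$. Outside Section 5, the constants $c,C>0$ are absolute unless stated otherwise.

### 2.2. The state equation

**Definition 2.1.** A *steady flow* is a smooth solution of
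$$u\cdot\nabla u-\nu\Delta u+\nabla p=f,\qquad\operatorname{div}u=0\qquad\text{in }\mathbb R^3\tag{2.1}$$
with $f\in C_c^\infty(B_1)^3$ and $v:=u-e\in V$. Its thrust, power and dissipation are
$$T=\int f\cdot e\,dx,\qquad P=\int f\cdot u\,dx,\qquad D=\nu\|\nabla v\|_2^2 .$$

We use the following classical facts, due mainly to Finn and Babenko [11, Sections X.5–X.7]. For every steady flow, $v\in L^3$. Moreover $v(x)\to0$ as $|x|\to\infty$, and so does $p(x)$ after subtraction of a constant. Finally,
$$P=T+D.\tag{2.2}$$

A *device* is a finite family of closed balls that translate with smooth $\tau$-periodic centres $X_j(t)$ and remain pairwise disjoint and inside $B_1$. Their union is $\mathcal B(t)$. We put $\mathbb T=\mathbb R/\tau\mathbb Z$ and denote the mean over $\mathbb T$ by $\langle\cdot\rangle$. For $\tilde u\in e+L^2(\mathbb T;V)$ and solenoidal $\phi\in C_c^\infty(\mathbb T\times\mathbb R^3)^3$, let
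$$\mathcal F(\phi)=\big\langle-(\tilde u,\partial_t\phi)-(\tilde u\otimes\tilde u,\nabla\phi)+\nu(\nabla\tilde u,\nabla\phi)\big\rangle .$$

**Definition 2.2.** The field $\tilde u$ is a *periodic flow* around the device if $\tilde u=\dot X_j$ on the $j$-th ball, and $\mathcal F(\phi)=0$ whenever $\phi$ vanishes near the balls. Its thrust $\tilde T$ is $\mathcal F(\phi)$ for any $\phi$ equal to $e$ near the balls. Its power $\tilde P$ is $\mathcal F(\phi)$ for any $\phi$ equal to $\dot X_j$ near the $j$-th ball for each $j$.

These values do not depend on the choice of $\phi$. For a smooth solution with stress tensor $\mathsf S$, they are the time means of $\int_{\partial\mathcal B}e\cdot\mathsf Sn$ and $\int_{\partial\mathcal B}\tilde u\cdot\mathsf Sn$, where $n$ points out of the fluid. Thus $\tilde P$ is the net rate of work of all the bodies on the fluid.

### 2.3. The optimal control problem

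The task is to minimize the power at given thrust. A propeller has $T>0$, thrust coefficient $C_T=2T/\pi$ and efficiency $\eta=T/P$. A turbine has $P<0$ and power coefficient $C_P=-2P/\pi$. We use the same notions for periodic flows.

Let $D_*(T,\nu)$ be the infimum of $D$ over all steady flows with thrust $T$. By (2.2), Froude's limit is the assertion that $D_*\ge D_F$ for $T>0$, where
$$D_F(T)=\frac T2\Big(\sqrt{1+2T/\pi}-1\Big),\qquad c\min(T^2,T^{3/2})\le D_F(T)\le\frac{T^2}{2\pi}.\tag{2.3}$$

## 3. Existence of steady flows with small dissipation

**Theorem 3.1.** *There are $\nu_0,c,C>0$ such that for $0<\nu\le\nu_0$ and $|T|\le c\nu^{-1/2}$ there is an axisymmetric steady flow with thrust $T$ and*
$$D\le C\big(\nu+\nu^{1/4}|T|^{3/2}\big).$$

We first work on the scale of the captured stream tube. On this scale the viscosity is called $\mu$, and the device has radius $2\varepsilon$ with $0<\varepsilon\le\frac12$.

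### 3.1. Reduction to a convection-diffusion problem

Let $(r,\theta,z)$ be cylindrical coordinates. We identify functions of $(r,z)$ with functions of $(x',z)\in\mathbb R^4\times\mathbb R$, where $r=|x'|$. The Laplacian of $\mathbb R^5$ is $\Delta_5=\partial_r^2+3r^{-1}\partial_r+\partial_z^2$. The symbol $dx$ always refers to $\mathbb R^3$.

Given $\varphi(r,z)$, put
$$u=\operatorname{curl}(r\varphi e_\theta)=-r\,\partial_z\varphi\,e_r+(2\varphi+r\partial_r\varphi)e,\qquad\psi=r^2\varphi,\qquad\xi=-\Delta_5\varphi,$$
and $\mathcal L=u\cdot\nabla-\mu\Delta_5$. In $\mathbb R^5$ the drift of $\mathcal L$ is $(-x'\partial_z\varphi,\,2\varphi+x'\cdot\nabla'\varphi)$, which is regular on the axis. Direct computation gives
$$\operatorname{curl}u=r\xi e_\theta,\qquad\operatorname{curl}(u\cdot\nabla u-\mu\Delta u)=r(\mathcal L\xi)e_\theta,\tag{3.1}$$
$$u\cdot\nabla\psi=0,\qquad|\nabla\psi|^2=r^2|u|^2,\qquad\Delta_5\psi=4u_z-r^2\xi,\tag{3.2}$$
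where $u_z=u\cdot e$.

Fix a smooth radial function $\Gamma$ equal to $\frac12|x|^{-3}$ for $|x|\ge\frac12$, and let $\varphi_\varepsilon=\varepsilon^{-3}\Gamma(x/\varepsilon)$. Then $\Delta_5\varphi_\varepsilon$ vanishes outside $B_{\varepsilon/2}$, and
$$\int r^2|\Delta_5\varphi_\varepsilon|^2dx=C\varepsilon^{-5}.\tag{3.3}$$
Set
$$W=(1+r^2+\mu|z|)^{-7/4}.$$
Let $\mathcal K$ be the set of continuous functions $\bar\zeta(r,z)$ with $0\le\bar\zeta\le C_*W$, equipped with the supremum norm. The constant $C_*$ will be fixed below. For $\bar\zeta\in\mathcal K$ and $\delta\in\mathbb R$ we take
$$\varphi=\tfrac12+\varphi_\varepsilon+\delta N,\qquad N=(-\Delta_5)^{-1}\bar\zeta .$$

Integrating the Newtonian kernel over $z$ and using $W\le C(1+r)^{-7/2}$, we find
$$|N|+(1+r)|\nabla N|\le CC_*(1+r)^{-3/2}.$$
The left side tends to zero at infinity, by this bound and dominated convergence. Hence $u\to e$, and for $|x|\ge\varepsilon$ we have
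$$\varphi=\tfrac12(1+|x|^{-3}),\qquad u=e+\frac{e}{|x|^3}\Big(1-\frac{3r^2}{2|x|^2}\Big)+\frac{3rz}{2|x|^5}e_r,\qquad r^2\xi=0\tag{3.4}$$
*up to errors bounded by $CC_*|\delta|$*. With this velocity we solve
$$\mathcal L\zeta=0\ \text{ for }|x|>\varepsilon,\qquad\zeta=1\ \text{ for }|x|\le\varepsilon,\qquad\zeta\to0\ \text{ at infinity}.\tag{3.5}$$

### 3.2. Barriers

**Lemma 3.2.** *There are constants $R_0\ge1$ and $\mu_0,C_*,\delta_0>0$, independent of $\varepsilon$, with the following property. If $\mu\le\mu_0$, $|\delta|\le\delta_0$ and $\bar\zeta\in\mathcal K$, then (3.5) has a unique solution $\zeta$. It belongs to $\mathcal K$ and satisfies*
$$\zeta\le Ce^{1105\mu z}(1+r^2)^{-23}.\tag{3.6}$$
*The map $(\bar\zeta,\delta)\mapsto\zeta$ is continuous and has relatively compact range.*

*Proof.* Suppose that
$$|u-e|+|2\varphi-1|+r^2|\xi|\le\beta\qquad\text{for }|x|\ge R_0,\tag{3.7}$$
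where $\beta\le\frac12$ is small. Put $t=\mu z$. For a function $\Phi(\psi,t)$, (3.2) gives
$$\mu^{-1}\mathcal L\Phi=u_z\Phi_t-(4u_z-r^2\xi)\Phi_\psi-r^2|u|^2\Phi_{\psi\psi}-2\mu(\partial_z\psi)\Phi_{\psi t}-\mu^2\Phi_{tt}.$$
For $|x|\ge R_0$ this differs from $\mathcal M\Phi:=\Phi_t-4\Phi_\psi-2\psi\Phi_{\psi\psi}$ by at most
$$C(\beta+\mu)\big(|\Phi_t|+|\Phi_\psi|+\psi|\Phi_{\psi\psi}|+\psi^{1/2}|\Phi_{\psi t}|+|\Phi_{tt}|\big).\tag{3.8}$$

For $\Phi_1=e^{1105t}(1+\psi)^{-23}$ we have $\mathcal M\Phi_1\ge\Phi_1$, because $2\cdot23\cdot24=1104$. The error (3.8) is at most $C(\beta+\mu)\Phi_1$.

For $t\ge0$ put $S=\psi+52(1+t)$, $s=\psi/S$ and $\Phi_2=(1+t)^{85/4}S^{-23}$. Then
$$\mathcal M\Phi_2=\frac{\Phi_2}{S}\Big(\frac{1105}{1-s}-1104(1+s)\Big)\ge\frac{\Phi_2}{S(1-s)}=\frac{\Phi_2}{52(1+t)},$$
while (3.8) is at most $C(\beta+\mu)\Phi_2/(1+t)$. Thus we can fix $\beta$ and $\mu_0$ so that both functions are supersolutions for $|x|\ge R_0$, the second one where $z\ge0$. We then fix $R_0$ so that the dipole terms in (3.4) contribute at most $\beta/2$ to (3.7).

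We have $\varphi\in W^{2,q}_{\rm loc}(\mathbb R^5)$ for all $q<\infty$, so the drift is locally Hölder continuous and the maximum principle applies [12, Chapters 6 and 9]. Solve (3.5) on large balls, with zero data on the outer sphere. The solutions lie in $[0,1]$. Comparison on $|x|\ge R_0$ bounds them by $C\Phi_1$. Since $\Phi_1\le C\Phi_2$ on $z=0$, a second comparison bounds them by $C\Phi_2\le CS^{-7/4}$ where $|x|\ge R_0$ and $z\ge0$.

As $\psi$ is comparable to $r^2$ for $|x|\ge R_0$, their limit satisfies (3.6) and $\zeta\le C'W$. The constant $C'$ depends only on $R_0$ and $\beta$. We take $C_*=C'$, and finally choose $\delta_0$ so small that (3.7) holds.

Uniqueness, and hence axisymmetry, follows from the maximum principle. Uniform convergence in $\mathcal K$ implies convergence of $N$ in $C^1_{\rm loc}$. Schauder estimates, uniqueness and the decay of $W$ now give continuity and compactness. ∎

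### 3.3. Fixed points and their thrust

**Lemma 3.3.** *After decreasing $\mu_0$ and $\delta_0$, the following holds. If $\zeta=\bar\zeta$, then $u$ can be modified inside $B_{2\varepsilon}$ to a steady flow with viscosity $\mu$ and force supported in $B_{2\varepsilon}$. This flow satisfies*
$$D\le C(\mu\varepsilon^{-5}+\delta^2),\qquad T=\kappa\delta\quad\text{with }\kappa\ge c_1,$$
*where $c_1>0$ is an absolute constant.*

*Proof. Step 1: the wake is present.* We may assume that the errors in (3.4) are at most $\frac14$. Then $\psi\ge\frac14r^2(1+|x|^{-3})$ for $|x|\ge\varepsilon$. Consider the bounded set
$$G=\{z>0,\ |x|>\varepsilon,\ \psi+5\mu z<\tfrac18\}.$$
Its closure misses the plane $z=0$, where $\psi\ge\frac14(r^2+r^{-1})\ge\frac14$. In $G$ we have
$$\frac{r^2}{|x|^2}\le\frac{|x|}{2(1+|x|^3)}\le\frac12,$$
so $u_z\ge\frac34$ by (3.4). Hence (3.2) gives
$$\mathcal L\big(\tfrac18-\psi-5\mu z\big)=-\mu(u_z+r^2\xi)\le0\qquad\text{in }G.$$
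The maximum principle yields $\zeta\ge\frac18-\psi-5\mu z$ in $G$. For small $\mu_0$ it follows that
$$\zeta\ge\tfrac1{40}\qquad\text{if }r\le\tfrac15,\ R_0\le z\le R_0+1.\tag{3.9}$$

*Step 2: the force.* The function $\zeta$ is locally Lipschitz, so $\varphi\in C^2$. By elliptic regularity, $\varphi$ is smooth for $|x|>\varepsilon$. We mollify it inside $B_{3\varepsilon/2}$, changing $\xi$ uniformly by as little as we please.

By (3.1), the field $u\cdot\nabla u-\mu\Delta u$ is curl-free on the simply connected set $\{|x|>3\varepsilon/2\}$. There it equals $-\nabla p$. Cutting $p$ off inside $B_{2\varepsilon}$, we obtain (2.1) with a smooth force supported in $B_{2\varepsilon}$. Moreover,
$$\mu\int r^2W^2dx=C\mu\int_{\mathbb R}(1+\mu|z|)^{-3/2}dz=C.\tag{3.10}$$
Thus $\operatorname{curl}u\in L^2$, and $u\to e$ implies $u-e\in V$. By (3.3) and (3.10), $D=\mu\int r^2\xi^2dx$ obeys the stated bound.

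*Step 3: the thrust.* By (3.1), $P=\int\psi\,\mathcal L\xi\,dx$. Let $\chi(z)$ be smooth and nonincreasing, equal to $1$ for $z\le R_0$ and to $0$ for $z\ge R_0+1$. We may insert $\chi$ into this integral and integrate by parts, which is justified by (3.6). The operator $\Delta_5$ is symmetric with respect to $r^2dx$, so
$$P=\mu\int\chi r^2\xi^2dx-\int\xi\,\big(\chi'u_z\psi+2\mu\chi'\partial_z\psi+\mu\chi''\psi\big)dx .$$
Subtracting $D$ and using (2.2), we obtain
$$T=\delta\int|\chi'|u_z\psi\zeta\,dx-\mu\delta\int(2\chi'\partial_z\psi+\chi''\psi)\zeta\,dx-\mu\delta^2\int(1-\chi)r^2\zeta^2dx .$$
The first integrand is nonnegative, and its integral is at least $c$ by (3.9). The second term is $O(\mu|\delta|)$ by (3.6), and the third is $O(\delta^2)$ by (3.10). ∎

*Proof of Theorem 3.1.* Fix $\phi\in\mathcal V(\mathbb R^3)$ with $\phi=e$ on $B_1$. The functional
$$\mathcal T(\bar\zeta,\delta)=-\mu(u,\Delta\phi)-(u\otimes u,\nabla\phi)$$
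is continuous. When $\zeta=\bar\zeta$, it is the thrust of the flow in Lemma 3.3.

Let $|T'|<c_1\delta_0$, and let $\Pi$ be the projection onto $[-\delta_0,\delta_0]$. By Schauder's theorem, the map
$$(\bar\zeta,\delta)\mapsto\big(\zeta,\ \Pi(\delta+T'-\mathcal T(\bar\zeta,\delta))\big)$$
has a fixed point in $\mathcal K\times[-\delta_0,\delta_0]$. If $\delta=\delta_0$ there, then $T'\ge\mathcal T\ge c_1\delta_0$, which is false. The case $\delta=-\delta_0$ is excluded in the same way. Hence $\mathcal T=T'$ and $|\delta|\le|T'|/c_1$.

Now let $\nu\le\nu_0:=\mu_0$ and $L\ge1$. Take $\mu=\nu/L$, $\varepsilon=1/(2L)$ and $T'=T/L^2$. The field $u(x/L)$ is a steady flow with viscosity $\nu$ and force supported in $B_1$. The rescaling multiplies thrust and dissipation by $L^2$. So whenever $|T|<c_1\delta_0L^2$, we have a steady flow with thrust $T$ and
$$D\le C\big(\nu L^6+T^2L^{-2}\big).$$
The choice $L=\max\{1,(T^2/\nu)^{1/8}\}$ is admissible for $|T|\le c\nu^{-1/2}$, and it gives the assertion. ∎

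## 4. A necessary condition for steady flows

In this section no symmetry is assumed.

**Theorem 4.1.** *Let $0<\sigma\le1$ and $\nu\le\sigma^2$. Every steady flow with $T>0$ satisfies*
$$T\le\Big(\sqrt{2\pi}+C\sigma^{1/2}+C\sigma^{-3}\frac D\nu\Big)D^{1/2}.$$

Note that $T>0$ implies $D>0$. We first confine the set where the flow deviates from the stream.

**Lemma 4.2.** *There are finitely many balls $B(x_i,5r_i)$ with $r_i\ge\nu$ and*
$$\sum_ir_i^2\le C\sigma^{-4}(D/\nu)^2$$
*such that $|v(x)|\le\sigma$ at every point $x$ outside these balls with $|x|\ge1+\nu$.*

*Proof.* Let
$$E(x,r)=\frac1r\int_{B(x,r)}|\nabla v|^2,\qquad\Sigma(x)=\sum_{j\ge0}E(x,2^j\nu)^{1/2}.$$
Means of $v$ over large balls tend to zero. By Poincaré's inequality, the mean $\bar v$ over $B(x,\nu)$ therefore satisfies $|\bar v|\le C\Sigma(x)$.

Suppose that $|x|\ge1+\nu$ and $\Sigma(x)\le1$. Rescale $B(x,\nu)$ to the unit ball, on which $u$ then solves the unforced equations with viscosity one. On this ball $\|u\|_{L^6}\le C$ and $\|\nabla u\|_{L^2}\le\Sigma(x)$. We apply the interior $W^{2,q}$ estimates for the Stokes system [11, Section IV.4] to $v-\bar v$, with force $-u\cdot\nabla u$, first for $q=3/2$ and then for $q=2$. This gives $|v(x)-\bar v|\le C\Sigma(x)$. Hence $|v(x)|\le C\Sigma(x)$.

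Let $\ell=(\beta\sigma)^{-2}D/\nu$, with a small absolute constant $\beta$. Call $x$ *bad* if
$$\int_{B(x,r)}|\nabla v|^2>\frac{r^2}{\ell^2}\,\frac D\nu\qquad\text{for some }r\ge\nu .$$
If $x$ is not bad, then $E(x,r)\le\beta^2\sigma^2\min(r/\ell,\ell/r)$ for $r\ge\nu$, and so $\Sigma(x)\le C\beta\sigma$. If also $|x|\ge1+\nu$, this gives $|v(x)|\le\sigma$.

The radii belonging to bad points are smaller than $\ell$. Vitali's lemma selects disjoint balls among them whose fivefold enlargements cover all bad points. Disjointness gives $\sum r_i^2\le\ell^2$, and $r_i\ge\nu$ shows that the family is finite. ∎

*Proof of Theorem 4.1.* Let $A_0=\overline B_{1+\nu}$, and let $A_i$, $i\ge1$, be the closures of the balls in Lemma 4.2. Put
$$\chi_i=\min\{1,\tfrac\sigma\nu\operatorname{dist}(\cdot,A_i)\},\qquad\chi=\min_{i\ge0}\chi_i,\qquad q=\sigma^{-6}(D/\nu)^2 .$$
Then $|v|\le\sigma$ and $f=0$ where $\chi>0$, and $\nu|\nabla\chi|\le\sigma$. Since $\nu/\sigma\le\min(\sigma,r_i/\sigma)$, we also have
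$$\|\nabla\chi_0\|_1\le C,\qquad\sum_{i\ge1}\|\nabla\chi_i\|_1\le Cq,\qquad\int(e\cdot\nabla\chi_0^2)_+dx\le\pi(1+2\sigma)^2.\tag{4.1}$$

Let $\omega=\operatorname{curl}u$, and let $H=p+\frac12|u|^2-\frac12$ be the Bernoulli head. It tends to zero at infinity, and
$$\nabla H-u\times\omega+\nu\operatorname{curl}\omega=f.\tag{4.2}$$
Fix $k>0$. Let $g_1$ rise linearly from $0$ to $1$ on $[-2\sigma k,-\sigma k]$, and let $g_2$ do so on $[\sigma k,(1+\sigma)k]$. Both are constant outside these intervals. Put $g=g_1-g_2$ and $G(s)=\int_0^sg$. Then
$$0\le g\le1,\qquad-\tfrac32\sigma k\le G\le(\tfrac12+\sigma)k,\qquad G(s)=s\ \text{ near }0.$$

We test (4.2) with $(1-\chi^2g(H))u$. This field has compact support and equals $u$ on $B_1$. The function $H-\chi^2G(H)$ also has compact support, so $\int u\cdot\nabla(H-\chi^2G(H))=0$. Using (2.2), we obtain
$$T=\int G(H)\,u\cdot\nabla\chi^2-\nu\int\chi^2g(H)|\omega|^2-\nu\int g(H)\nabla\chi^2\cdot(u\times\omega)-\nu I_1+\nu I_2,\tag{4.3}$$
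where $I_j=\int\chi^2g_j'(H)\,\nabla H\cdot(u\times\omega)$.

Almost everywhere, $\nabla\chi^2$ equals one of the $\nabla\chi_i^2$. By (4.1), the first term of (4.3) is therefore at most $k(\frac\pi2+C\sigma+Cq)$. The second term is nonpositive. The third is at most
$$4\big(\nu\|\nabla\chi\|_2^2\big)^{1/2}D^{1/2}\le C(\sigma+q)^{1/2}D^{1/2}.$$

To estimate $I_j$, put
$$X_j^2=\int\chi^2g_j'(H)|\nabla H|^2,\qquad Y_j^2=\int g_j'(H)|\omega|^2.$$
Then $|I_j|\le(1+\sigma)X_jY_j$. On the other hand, (4.2) and an integration by parts give
$$I_j-X_j^2=\nu\int\chi^2\nabla g_j(H)\cdot\operatorname{curl}\omega=\nu\int\omega\cdot\big(\nabla\chi^2\times\nabla g_j(H)\big).$$
Hence $|I_j-X_j^2|\le2\sigma X_jY_j$. It follows that $X_j\le(1+3\sigma)Y_j$ and
$$-\sigma^2Y_j^2\le I_j\le(1+\sigma)(1+3\sigma)Y_j^2.$$
Since $\nu Y_1^2\le D/(\sigma k)$ and $\nu Y_2^2\le D/k$, we arrive at
$$T\le k\big(\tfrac\pi2+C\sigma+Cq\big)+(1+C\sigma)\frac Dk+C(\sigma+q)^{1/2}D^{1/2}.$$
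Minimizing over $k$ completes the proof. ∎

**Remark 4.3.** The constant $\sqrt{2\pi}$ is optimal. Take $f=Tbe$ with $b\in C_c^\infty(B_1)$ and $\int b=1$, and a corresponding steady flow, which exists by Leray's theorem. By (2.2), $v/T$ is bounded in $V$ for fixed $\nu$. As $T\to0$ it converges weakly to the solution of the Oseen equations with force $be$. Writing $k=(k',k_3)$, we get
$$\frac D{T^2}=\Big(be,\frac vT\Big)\to\frac1{(2\pi)^3}\int\frac{\nu|k'|^2\,|\hat b(k)|^2}{\nu^2|k|^4+k_3^2}\,dk .$$
Bounding the kernel by the Poisson kernel in $k_3$ shows that the upper limit as $\nu\to0$ is at most $\frac12\int(\int b\,dx_3)^2dx_1dx_2$. For suitable $b$ this is arbitrarily close to $1/(2\pi)$. ◊

## 5. Realization by moving rigid bodies

**Theorem 5.1.** *Let $\nu>0$, and let $u$ be any steady flow, with thrust $T$ and power $P$. For every $\varepsilon>0$ there are a device and a periodic flow $\tilde u$ around it such that*
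$$\big\langle\|\nabla(\tilde u-u)\|_2^2\big\rangle+|\tilde T-T|+|\tilde P-P|<\varepsilon .$$

In this section, constants may depend on $u$, $f$ and $\nu$. Choose $\rho_0<1$ with $\operatorname{supp}f\subset B_{\rho_0}$.

### 5.1. Choice of a nondegenerate radius

Let $V_\rho=\{w\in V:w=0\text{ in }B_\rho\}$. This is the closure of $\mathcal V(\{|x|>\rho\})$ in $V$ [11, Section III.5].

**Lemma 5.2.** *There is $\rho\in(\rho_0,1)$ such that $w=0$ is the only solution in $V_\rho$ of*
$$\nu(\nabla w,\nabla\phi)+(u\cdot\nabla w+w\cdot\nabla u,\phi)=0\qquad\text{for all }\phi\in\mathcal V(\{|x|>\rho\}).\tag{5.1}$$

*Proof.* For each $F\in V_\rho'$, the Oseen problem $\nu(\nabla w,\nabla\phi)+(\partial_3w,\phi)=F(\phi)$ has a unique solution $w=\mathcal SF\in V_\rho$, and $\|\mathcal S\|\le1/\nu$ [11, Sections VII.1–VII.2]. The remaining part of (5.1) is
$$(Kw)(\phi)=(v\cdot\nabla w,\phi)-(w\cdot\nabla\phi,v).$$
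The operator $K:V_\rho\to V_\rho'$ has norm at most $C\|v\|_{L^3(|x|>\rho)}$. It is compact, as one sees by approximating $v$ in $L^3$ by test functions. Equation (5.1) reads $w+\mathcal SKw=0$, so it has only the zero solution for large $\rho$.

Fix $\rho_1>\rho_0$ and $\beta\in C_c^\infty(\{|x|>\rho_0\})$ with $\beta=1$ near $\partial B_{\rho_1}$. For small real $s$, the diffeomorphism $x\mapsto x+s\beta(x)x$ maps $B_{\rho_1}$ onto $B_{(1+s)\rho_1}$. Its Piola transform identifies the two spaces $V_\rho$ and the two spaces of test fields. It turns (5.1) for the radius $(1+s)\rho_1$ into
$$w+\mathcal S(K+A(s))w=0\qquad\text{in }V_{\rho_1}.$$
Here $A(s):V_{\rho_1}\to V_{\rho_1}'$ is bounded, $A(0)=0$, and the coefficients of $A(s)$ are supported in $\operatorname{supp}\beta$.

The flow $u$ is real analytic for $|x|>\rho_0$ [16], so $A(s)$ is analytic in $s$. For small $s$ the operator $I+\mathcal SA(s)$ is invertible, and the analytic Fredholm theorem [18, Theorem VI.14] applies. Thus, in some neighbourhood of $\rho_1$, nonzero solutions exist either for all radii or for only finitely many. By connectedness, the same alternative holds throughout $(\rho_0,\infty)$. It is the second one, by what we know for large $\rho$. ∎

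### 5.2. The bodies

Fix such a $\rho$. Let $h$ be small, with $1/h$ an integer. Let $K_h$ be the union of the closed cubes of the grid $h\mathbb Z^3$ that meet $B_\rho$. Then $B_\rho\subset K_h\subset B_{\rho+2h}\subset B_1$.

**Lemma 5.3.** *There are a device in $K_h$ with period $\tau\le h$ and a smooth, $\tau$-periodic, solenoidal field $y$ supported in $K_h$ with the following properties. Near the $j$-th ball, $u+y=\dot X_j$. For all $t$ and all $w\in V$,*
$$\|\nabla y(t)\|_2+\|\partial_ty(t)\|_{6/5}\le Ch^{1/2},\tag{5.2}$$
$$\|w\|_{L^2(K_h)}^2\le Ch\|\nabla w\|_2^2+C_h\|w\|^2_{L^2(\mathcal B(t))}.\tag{5.3}$$
*Only $C_h$ depends on $h$.*

*Proof.* Each cube receives two clusters of balls. A cluster spreads out while it drifts with the flow, and contracts before it returns.

*Construction.* Choose smooth 1-periodic functions $\alpha$ and $\lambda$ such that:

- $\alpha'=1$ on $[-\frac13,\frac13]$;
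- $0\le\lambda\le1$, with $\lambda=1$ on $[-\frac14,\frac14]$ and $\lambda=0$ on $[\frac13,\frac23]$.

Let $\tau=c_0h$, where $c_0\le1$ and $c_0\|\alpha\|_\infty\|u\|_\infty\le\frac18$. In a cube $Q$ with centre $x_Q$, put
$$X(t)=x_Q+\tfrac h4e+\tau\alpha(t/\tau)\,u(x_Q),\qquad d(t)=h^4+(h^2-h^4)\lambda(t/\tau).$$
The first cluster consists of the balls of radius $a=h^5/8$ with centres
$$X_j=X+dhj,\qquad j\in\{0,\dots,h^{-1}-1\}^3.$$
The second cluster is defined in the same way, with $-\frac h4e$ in place of $\frac h4e$ and $t+\tau/2$ in place of $t$. The centres are at least $8a$ apart. The two balls $B(X,3d)$ are disjoint and lie in $Q$. At every time, at least one of the two clusters has $d=h^2$.

Let $\chi\in C_c^\infty(B_3)$ equal one on $B_2$. The field
$$\Psi=\int_0^1s\big(\dot X-u(X+s(x-X))\big)ds\times(x-X)$$
satisfies $\operatorname{curl}\Psi=\dot X-u$. We let $y$ be the sum over all clusters of
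$$\operatorname{curl}\Big[\chi\Big(\frac{x-X}d\Big)\Psi\Big]+\sum_j\operatorname{curl}\Big[\chi\Big(\frac{x-X_j}a\Big)\frac{\dot d\,hj}2\times(x-X_j)\Big].\tag{5.4}$$
Then $u+y=\dot X+\dot d\,hj=\dot X_j$ near the $j$-th ball.

*Proof of (5.2).* We have $|\dot X|+h|\ddot X|\le C$ and $|\dot d|+h|\ddot d|\le Ch$. Let $b=\sup_{B(X,3d)}|\dot X-u|$. Then $b\le C$ at all times. If $d>h^4$, then $\dot X=u(x_Q)$, and so $b\le Ch$. In both cases $b^2d\le Ch^4$.

The first term of (5.4) is supported in a set of volume $Cd^3$. Its gradient is bounded by $C(b/d+1)$ and its time derivative by $C/d$. The sum over $j$ is supported in a set of volume $Ch^{12}$, and both of its derivatives are bounded by $Ch^{-4}$. One cluster therefore contributes at most $Ch^4$ to $\|\nabla y\|_2^2$ and at most $Ch^{18/5}$ to $\|\partial_ty\|_{6/5}^{6/5}$. There are at most $Ch^{-3}$ clusters, which gives (5.2).

*Proof of (5.3).* Write $w_A$ for the mean of $w$ over $A$. For any cube $q$ and $A\subset q$, the Sobolev–Poincaré inequality gives
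$$|w_A-w_q|^2\le C|A|^{-1/3}\|\nabla w\|_{L^2(q)}^2 .$$
Consider a cluster with $d=h^2$. The cubes of side $h^3$ centred at its balls tile a cube $Q'\subset Q$ of side $h^2$. Apply the inequality to each ball in its own cube, and average over the $h^{-3}$ balls. If $m$ is the mean of $w$ over the cluster, we get
$$|m-w_{Q'}|^2\le Ch^3h^{-5}\|\nabla w\|_{L^2(Q)}^2.$$
Applied to $Q'\subset Q$, the inequality gives $|w_{Q'}-w_Q|^2\le Ch^{-2}\|\nabla w\|^2_{L^2(Q)}$. With Poincaré's inequality on $Q$, we conclude that
$$\|w\|_{L^2(Q)}^2\le Ch\|\nabla w\|_{L^2(Q)}^2+Ch^3|m|^2.$$
Summation over $Q$ proves (5.3). ∎

### 5.3. Existence of the periodic flow

Fix a sequence $(\phi_k)$ in $\mathcal V(\mathbb R^3)$ with the following property. For every finite union $A$ of closed rational cubes, the $\phi_k$ supported in $A$ are $C^1$-dense among the fields in $\mathcal V(\mathbb R^3)$ supported in $A$. Let $E_N$ be the span of $\phi_1,\dots,\phi_N$.

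**Lemma 5.4.** *Let $S$ be a finite union of closed balls, and let $R,\theta>0$. There are a constant $C$ and finitely many $\phi_k$, with supports disjoint from $S$, such that*
$$\|w\|_{L^2(B_R)}\le\theta\|\nabla w\|_2+C\|w\|_{L^2(S)}+C\sum_k|(w,\phi_k)|\qquad\text{for all }w\in V.$$

*Proof.* Otherwise Rellich's theorem yields a nonzero $w\in V$ that vanishes on $S$ and is orthogonal to $\mathcal V(\mathbb R^3\setminus S)$. Then $\operatorname{curl}w=0$ almost everywhere, and so $w=0$, a contradiction. ∎

*Proof of Theorem 5.1.* Put $u_h=u+y$ and
$$R_h=\partial_tu_h+u_h\cdot\nabla u_h-\nu\Delta u_h+\nabla p=f+\partial_ty+\operatorname{div}(u\otimes y+y\otimes u+y\otimes y)-\nu\Delta y .$$
This residual is supported in $K_h$. For $s\in[0,1]$ we look for $\tau$-periodic $w:\mathbb T\to E_N$ such that, for all $\phi\in E_N$,
$$\begin{aligned}(\partial_tw,\phi)+\nu(\nabla w,\nabla\phi)&+(u_h\cdot\nabla w+w\cdot\nabla u_h+s\,w\cdot\nabla w,\phi)\\&+N\int_{\mathcal B(t)}w\cdot\phi\,dx=-s(R_h,\phi).\end{aligned}\tag{5.5}$$
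On $L^2(\mathbb T;E_N)$ we use the norm given by
$$\|w\|_*^2=\big\langle\nu\|\nabla w\|_2^2+N\|w\|_{L^2(\mathcal B(t))}^2\big\rangle.$$
For $N\ge N(h):=(1+C_h)/h$, Lemma 5.3 and Sobolev's inequality give
$$\big\langle\|w\|^2_{L^2(K_h)}\big\rangle\le Ch\|w\|_*^2,\qquad|\langle(R_h,w)\rangle|\le Ch^{1/2}\|w\|_*.\tag{5.6}$$

*Step 1: for small $h$, $N\ge N(h)$ and $s\in[0,1]$, no solution of (5.5) has $\|w\|_*=h^{1/4}$.* Suppose that such solutions exist along a sequence $h\to0$, and put $\hat w=h^{-1/4}w$. Test (5.5) with $w$ and average in time. By (5.6) and $\|y\|_3\le Ch^{1/2}$,
$$1=\big\langle(\hat w\cdot\nabla\hat w,v)\big\rangle+O(h^{1/4}).\tag{5.7}$$

Along a subsequence, $\langle\hat w\rangle$ converges to some $w_0$, weakly in $V$ and strongly in $L^2_{\rm loc}$. By (5.6), $w_0\in V_\rho$. A field $\phi_k$ supported outside $\overline B_\rho$ eventually belongs to $E_N$ and vanishes on $K_h$. Average (5.5) with this test field and divide by $h^{1/4}$. The quadratic term is $O(h^{1/4})$, so $w_0$ solves (5.1). By Lemma 5.2, $w_0=0$.

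For the same $\phi_k$, equation (5.5) bounds $\langle|\frac d{dt}(\hat w,\phi_k)|\rangle$ uniformly. Hence the oscillation of $(\hat w,\phi_k)$ over a period is $O(\tau)=O(h)$. Apply Lemma 5.4 with $S=\overline B_\rho$ to $\hat w-\langle\hat w\rangle$, and use (5.6). Since $\theta$ is arbitrary and $w_0=0$, we get $\langle\|\hat w\|_{L^2(B_R)}^2\rangle\to0$ for every $R$. But
$$\big|\big\langle(\hat w\cdot\nabla\hat w,v)\big\rangle\big|\le C\big\langle\|\hat w\|^2_{L^2(B_R)}\big\rangle^{1/2}+C\|v\|_{L^3(|x|>R)} .$$
For large $R$ this contradicts (5.7).

*Step 2: Galerkin solutions.* Write (5.5) as $\dot w=F_s(t,w)$, or equivalently as
$$w=(\partial_t+1)^{-1}\big(w+F_s(\cdot,w)\big).$$
The right side is a compact homotopy on $L^2(\mathbb T;E_N)$. Indeed, $F_s$ is quadratic in $w$, and $(\partial_t+1)^{-1}$ maps $L^1$ into $W^{1,1}$. For $s=0$ the equation is linear and homogeneous, and by Step 1 it has only the zero solution. The Leray–Schauder degree on the ball $\{\|w\|_*<h^{1/4}\}$ is therefore $\pm1$, and by Step 1 it does not depend on $s$. We obtain a solution $w_N$ in this ball for $s=1$.

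*Step 3: the limit $N\to\infty$ for fixed $h$.* A subsequence of $(w_N)$ converges weakly in $L^2(\mathbb T;V)$ to some $w$. This limit vanishes on the balls and satisfies $\nu\langle\|\nabla w\|_2^2\rangle\le h^{1/2}$.

Given $t_0$, $R$ and $\theta$, apply Lemma 5.4 with $S=\mathcal B(t_0)$. For $t$ in a short interval $J$ around $t_0$, the selected $\phi_k$ vanish on $\mathcal B(t)$. On such an interval we may also replace $S$ by $\mathcal B(t)$ and $\theta$ by $2\theta$ in the lemma, because the $L^2$ norm over $S\setminus\mathcal B(t)$ is at most $|S\setminus\mathcal B(t)|^{1/3}$ times the $L^6$ norm.

By (5.5), the functions $(w_N,\phi_k)$ are bounded in $W^{1,1}(J)$, so they converge in $L^2(J)$. Apply the lemma to $w_N-w$, and cover $\mathbb T$ by finitely many such intervals with overlap at most two. Since $\theta$ is arbitrary, $w_N\to w$ in $L^2(\mathbb T\times B_R)$.

We can now pass to the limit in (5.5) for test fields $b(t)\phi_k(x)$ whose support misses the balls. A partition of unity in time and the density of the $\phi_k$ extend the result to all test fields vanishing near the balls. Thus $\tilde u=u_h+w$ is a periodic flow, and
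$$\big\langle\|\nabla(\tilde u-u)\|_2^2\big\rangle\le Ch^{1/2}.\tag{5.8}$$

*Step 4: thrust and power.* Choose $\phi_T,\phi_P\in\mathcal V(\mathbb R^3)$ with $\phi_T=e$ and $\phi_P=u$ on $B_1$. Then $\tilde T=\mathcal F(\phi_T)$ and $\tilde P=\mathcal F(\phi_P+y)$. By (5.8) and (2.1), as $h\to0$,
$$\mathcal F(\phi_T)\to(f,\phi_T)=T,\qquad\mathcal F(\phi_P)\to(f,\phi_P)=P.$$
Finally, (5.2) and the bound on $\langle\|\tilde u\|^2_{H^1(B_1)}\rangle$ give $|\mathcal F(y)|\le Ch^{1/2}$. ∎

## 6. An application: propellers and turbines

**Corollary 6.1.** *For each $T_0>0$ and all sufficiently small $\nu$, there are a device and a periodic flow around it with*
$$|\tilde T-T_0|\le\nu,\qquad1-C(T_0)\,\nu^{1/4}\le\eta<1 .$$
*For all sufficiently small $\nu$, there are also a device and a periodic flow around it with*
$$C_P\ge c\,\nu^{-1/2}.$$

*Proof.* For the propeller, use Theorem 3.1 with $T=T_0$. For the turbine, use it with $T=-\gamma\nu^{-1/2}$, where $\gamma>0$ is a small absolute constant. By (2.2),
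$$-P\ge(\gamma-C\gamma^{3/2})\nu^{-1/2}-C\nu\ge c\,\nu^{-1/2}.$$
In both cases, apply Theorem 5.1 with a sufficiently small tolerance. ∎

By Theorem 5.1 and (2.2), these flows satisfy the energy balance $\tilde P=\tilde T+\nu\langle\|\nabla\tilde u\|_2^2\rangle$ up to an error that can be made as small as we wish. Their performance is therefore not caused by an energy defect of weak solutions.

For steady flows we can say where Froude's law breaks down.

**Corollary 6.2.** *Let $\nu\to0$ and $T=T(\nu)>0$.*

1. *If $T/\nu^{1/2}\to0$, then $\liminf D_*(T,\nu)/D_F(T)\ge1$.*
2. *If $T/\nu^{1/2}\to\infty$ and $T\le c\nu^{-1/2}$, then $D_*(T,\nu)/D_F(T)\to0$.*
3. *If $T$ is fixed, then $c(T)\,\nu^{2/3}\le D_*(T,\nu)\le C(T)\,\nu^{1/4}$ for small $\nu$.*

*Proof.* In part 1, it suffices by (2.3) to consider flows with $D\le T^2$. For these, $D/\nu\to0$, and Theorem 4.1 gives $\limsup T/D^{1/2}\le\sqrt{2\pi}+C\sigma^{1/2}$ for every $\sigma$. Part 2 follows from Theorem 3.1 and (2.3). In part 3, Theorem 4.1 with $\sigma=1$ gives $D\ge c\min\{T^2,(\nu T)^{2/3}\}$, and Theorem 3.1 gives the upper bound. ∎

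## 7. Conclusions and Outlook

Confining rigid bodies to a fixed ball does not impose the limits of Froude and Betz on the Navier–Stokes equations. As the Reynolds number grows, there are devices and periodic weak solutions whose efficiency tends to one at a given thrust, and others whose power coefficient tends to infinity. For steady flows driven by a body force, Froude's bound holds asymptotically for $C_T\ll\mathrm{Re}^{-1/2}$ and fails above this threshold.

Several questions remain open. The exponents $1/4$ and $2/3$ in Corollary 6.2 do not match, and Theorem 4.1 is not proved for time-periodic flows. We do not know whether the power coefficient is bounded at a fixed large Reynolds number. We have not shown that our flows are unique, stable or attainable from rest. Finally, the number of bodies is not estimated, and their motions are free of mechanical constraints. The optimal value for a few linked blades, as in [14, 19], is still to be determined.
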